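# Penalized Regressions: How Fast the Bridge Approaches the Lasso

Claude

*Autonomous unpublished manuscript*

The bridge estimator with penalty $\sum|\beta_j|^\gamma$ is studied as $\varepsilon=\gamma-1$ decreases to zero. For least squares with a design of any rank and any response not orthogonal to all predictors, the largest distance between the bridge path and its lasso limit is shown to have exact order $\varepsilon\log(1/\varepsilon)$. A nonasymptotic bound is given whose leading constant is optimal for every design of full column rank. For twice continuously differentiable estimating functions with a positive definite Jacobian in the linear predictor, the estimator is expanded up to $o(\varepsilon)$ whenever the lasso equations are solvable. The expansion contains iterated logarithms, and the $k$th coefficient can vanish like $\varepsilon$ times a $k$-fold logarithm. Under monotonicity alone, the limit exists exactly when the lasso equations are solvable, and convergence can be arbitrarily slow.

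**Key Words:** Bridge regression; Estimating equations; Lambert function; Maximum entropy; Rate of convergence.

## 1. INTRODUCTION

Let $y$ be a vector of $n$ responses and $X$ an $n\times p$ design matrix with columns $x_1,\dots,x_p$. The bridge estimator of Frank and Friedman (1993) minimizes $\|y-X\beta\|^2+\lambda\sum|\beta_j|^\gamma$, and the exponent $\gamma=1$ gives the lasso (Tibshirani 1996). Fu (1998) replaced the gradient of the residual sum of squares by a general function $S$ with a positive semidefinite Jacobian. His Theorem 1 states that the penalized equations have a unique solution for $\gamma>1$, and that this solution has a limit as $\gamma\to1+$. His Theorem 2 identifies the limit with the lasso for a likelihood with a positive definite Jacobian. He derived the shooting algorithm from this limit, and later applied the theory to estimating equations that have no likelihood (Fu 2003). The theorems say neither which lasso solution is reached when there are several, nor how fast.

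The closest earlier results come from approximation theory. Landers and Rogge (1981) and Fischer (1983) showed that best $L_\gamma$ approximations converge to the best $L_1$ approximation of maximal entropy. Attouch (1996) developed a general theory of such selection principles. Egger and Taylor (1993) obtained the rate $O(\gamma-1)$ for discrete approximation from a fixed affine subspace, which corresponds to the limit $\lambda\to0$. For entropic penalties in linear programming, Cominetti and San Martín (1994) and Weed (2018) proved exponential rates. Statistical comparisons of bridge exponents, such as Knight and Fu (2000) and Wang, Weng, and Maleki (2020), fix $\gamma$ and let the sample size grow. We know of no earlier sharp rate for the penalized problem with fixed data.

In this article we determine that rate. With $\varepsilon=\gamma-1$, it is $\varepsilon\log(1/\varepsilon)$ over the least squares path, so the rate of Egger and Taylor does not carry over. We also find every term of the error down to order $\varepsilon$, for a class that includes logistic and Poisson regression. Neither uniqueness of the lasso solution nor strict complementarity is assumed, and the Jacobian need not be symmetric. The terms arise from a recursion over degenerate coordinates. A related recursion, which also produces iterated logarithms, was found by Soudry et al. (2018) for gradient descent on separable data.

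Section 2 identifies the limit and supplies a hypothesis missing from Fu's Theorem 1. The main results are the error bound of Section 3 and the expansion of Section 4. Section 5 shows that both are sharp for least squares, and Section 6 discusses their use and limitations. All proofs are collected in the Appendix.

## 2. THE LIMIT OF THE BRIDGE ESTIMATORS

Throughout, $S:\mathbf R^p\to\mathbf R^p$ is continuous and *monotone*, meaning that $(S(\beta)-S(\beta'))^T(\beta-\beta')\ge0$ for all $\beta,\beta'$. Every continuously differentiable $S$ with a positive semidefinite Jacobian is monotone. Let $\lambda>0$ and $\gamma=1+\varepsilon>1$, and write $\|\cdot\|$ for the Euclidean norm. The bridge equations and the lasso equations are

$$S_j(\beta)+\lambda\gamma|\beta_j|^{\varepsilon}\operatorname{sign}(\beta_j)=0,\qquad j=1,\dots,p,\tag{P1}$$

$$-S(\beta)/\lambda\in\partial\|\beta\|_1,\tag{P2}$$

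where $\partial$ denotes the subdifferential. Let $Z$ be the solution set of (P2), and put $H(\beta)=\sum|\beta_j|\log|\beta_j|$ with $0\log0=0$.

**Theorem 1.** *Let $S$ be continuous and monotone.*

1. *(P1) has a unique solution $\hat\beta(\lambda,\gamma)$, and it is continuous on $\lambda>0$, $\gamma>1$.*
2. *If $Z$ is empty, then $\|\hat\beta(\lambda,\gamma)\|\to\infty$ as $\gamma\to1+$.*
3. *If $Z$ is nonempty, then $H$ has a unique minimizer $\beta^*=\beta^*(\lambda)$ on $Z$, and $\hat\beta(\lambda,\gamma)\to\beta^*$. The support of $\beta^*$ contains the support of every element of $Z$.*

Part 1 is Fu's. Part 3 adapts the selection argument of the works cited in Section 1, and serves here as a starting point.

**Remark 1.** The case in part 2 occurs under Fu's hypotheses. For $p=1$, $\lambda=1$ and $S(\beta)=\arctan\beta-3$, the derivative is positive but $|S|>1$ everywhere, so $Z$ is empty. His statement that the limit always exists therefore needs the solvability of (P2). This holds whenever $S$ is the gradient of a convex function that is bounded below, such as a convex deviance.

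**Remark 2.** Monotonicity and smoothness give no rate. Let $\omega$ be continuous and strictly increasing with $\omega(0)=0$. Choose an odd $C^\infty$ function $f$ with $f'>0$ away from zero and $f(\omega(\varepsilon))\le\varepsilon/2$ for small $\varepsilon$. One can take for $f'$ a sum of bump functions of rapidly decreasing heights. For $\lambda=1$ and $S(\beta)=f(\beta-1)-1$ we have $Z=\{1\}$, and (P1) gives
$$f(1-\hat\beta)=\gamma\hat\beta^{\varepsilon}-1=\varepsilon(1+o(1)).$$
Hence $1-\hat\beta>\omega(\varepsilon)$ for all small $\varepsilon$.

## 3. THE RATE OF CONVERGENCE

In regression the estimating function usually has the form

$$S(\beta)=X^T\psi(X\beta),\qquad X\ne0.\tag{3.1}$$

Least squares corresponds to $\psi(\eta)=2(\eta-y)$. A generalized linear model with canonical link and mean function $\mu$ corresponds to $\psi(\eta)=2(\mu(\eta)-y)$.

Our bound involves three constants of the design. A *circuit* is a nonzero vector in $\ker X$ whose support is minimal. There are finitely many circuits up to scaling.

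- $\chi$ is the maximum of $\|v\|_1/\|Xv\|$ over nonzero $v$ supported on linearly independent columns.
- $\kappa$ is the maximum of $\|g\|_1/|g_j|$ over circuits $g$ and indices $j$ with $g_j\ne0$.
- $\Delta$ is the smallest nonzero value of $|\sum_j\pm g_j|/\|g\|_1$ over circuits $g$ and choices of signs.

**Theorem 2.** *Let $S$ be continuous, monotone and of the form (3.1), and let $Z$ be nonempty. Given $\gamma>1$, suppose that*
$$(\psi(\eta)-\psi(\eta'))^T(\eta-\eta')\ge m\|\eta-\eta'\|^2$$
*holds with $m>0$ for $\eta=X\hat\beta(\lambda,\gamma)$ and $\eta'=X\beta^*$. Put $B=\max(1,\|\beta^*\|_\infty)$. Then*

$$\|\hat\beta(\lambda,\gamma)-\beta^*\|_1\le\frac{\lambda\chi^2}{m}\max\Big\{\varepsilon\log\frac1\varepsilon,\ \gamma B^\varepsilon-1\Big\}+p\varepsilon+2R,\tag{3.2}$$

*where $R=0$ if $X$ has full column rank, and otherwise*
$$R=4p\,(p-\operatorname{rank}X)\,\kappa B\,\big(\kappa\varepsilon+e^{-2\Delta/\varepsilon}\big).$$

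For least squares $m=2$. If $\psi$ has a continuous positive definite Jacobian, one value of $m$ serves on each bounded set. For fixed $X$ and $m$, the right side of (3.2) is
$$(\lambda\chi^2/m)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),$$
uniformly for bounded $\lambda$ and $B$. It depends neither on the smallest nonzero lasso coefficient nor on the slack in (P2). This is what allows it to hold along a whole path.

**Remark 3.** Some dependence on $\Delta$ is unavoidable. For two columns $x$ and $(1+t)x$ with $t>0$, one has $\Delta=t/(2+t)$, while $\chi$ and $\kappa$ stay bounded as $t\to0$. The lasso has $\beta_1^*=0$, whereas (P1) gives $|\hat\beta_1|=(1+t)^{-1/\varepsilon}|\hat\beta_2|$.

The same rate holds for a second class, which includes Huber regression and every affine $S$ with a positive semidefinite matrix, symmetric or not.

**Theorem 3.** *Let $S$ be continuous, monotone, and affine on each of finitely many polyhedra that cover $\mathbf R^p$. For each fixed $\lambda$ with $Z$ nonempty, $\|\hat\beta(\lambda,\gamma)-\beta^*\|=O(\varepsilon\log(1/\varepsilon))$.*

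## 4. THE EXPANSION OF THE BRIDGE ESTIMATOR AT $\gamma=1$

The size of the error is governed by the set of *degenerate* coordinates,
$$D=\{j:\ \beta_j^*=0,\ |S_j(\beta^*)|=\lambda\}.$$

Let $W$ be the Lambert function, defined for $t>0$ by $W(t)e^{W(t)}=t$. Write $W_k$ and $\log_k$ for the $k$-fold iterates of $W$ and $\log$. Since $W(t)=\log t-\log\log t+o(1)$ as $t\to\infty$, induction gives

$$W_k(t)=\log_kt-\log_{k+1}t+o(1).\tag{4.1}$$

**Theorem 4.** *Let $S$ be continuous, monotone and of the form (3.1), and fix $\lambda$ with $Z$ nonempty. Suppose that $\psi$ is twice continuously differentiable near $X\beta^*$, and that its Jacobian at $X\beta^*$ is positive definite, though not necessarily symmetric.*

1. *There are an integer $0\le K\le|D|$, a vector $v_0$, and nonzero vectors $v_1,\dots,v_K$ such that*
$$\hat\beta(\lambda,\gamma)=\beta^*+\varepsilon\sum_{k=1}^Kv_kW_k(1/\varepsilon)+\varepsilon v_0+o(\varepsilon).\tag{4.2}$$
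2. *$K=0$ if and only if $D$ is empty. Thus the estimator has a right derivative at $\gamma=1$ if $D$ is empty, and otherwise its error has exact order $\varepsilon\log(1/\varepsilon)$.*
3. *There are disjoint nonempty sets $D_1,\dots,D_K\subseteq D$ and constants $c_j>0$ such that*
$$|\hat\beta_j(\lambda,\gamma)|\sim c_j\,\varepsilon\log_k(1/\varepsilon),\qquad j\in D_k.$$
*Every other coordinate with $\beta_j^*=0$ is $o(\varepsilon)$.*

The proof constructs the vectors $v_k$ by solving $K$ linear complementarity problems of decreasing dimension. With $X=I$, the theorem covers every twice continuously differentiable $S$ with a positive definite Jacobian for which (P2) is solvable.

## 5. BRIDGE REGRESSIONS UNDER LEAST SQUARES

An orthonormal design already shows three kinds of behavior. If the least squares coefficient is $z>0$, the corresponding equation in (P1) is $\hat\beta+\tfrac\lambda2\gamma\hat\beta^\varepsilon=z$. The error is exponentially small in $1/\varepsilon$ for $z<\lambda/2$, and is $O(\varepsilon)$ for $z>\lambda/2$. At $z=\lambda/2$ it is asymptotic to $\tfrac\lambda2\varepsilon\log(1/\varepsilon)$.

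The last behavior occurs on every nontrivial lasso path. Call $\lambda$ a *knot* if the fit $X\beta^*(\cdot)$ is not affine on any neighborhood of $\lambda$.

**Theorem 5.** *Let $S(\beta)=2X^T(X\beta-y)$.*

1. *For every $X$ and $y$ with $X^Ty\ne0$, there are $c,C>0$ such that, for all small $\varepsilon$,*
$$c\,\varepsilon\log\frac1\varepsilon\le\sup_{\lambda>0}\|\hat\beta(\lambda,\gamma)-\beta^*(\lambda)\|_1\le C\,\varepsilon\log\frac1\varepsilon.$$
*This order is attained at every knot.*
2. *For every $X$ of full column rank and every $\lambda>0$,*
$$\max_y\ \lim_{\varepsilon\to0+}\frac{\|\hat\beta(\lambda,\gamma)-\beta^*\|_1}{\varepsilon\log(1/\varepsilon)}=\frac{\lambda\chi^2}{2}.$$
3. *Let $n=p$, $x_j=e_1+\dots+e_j$, $y=e_1$ and $\lambda=2$, where the $e_i$ are the coordinate vectors. Then $\beta^*=0$ and*
$$\hat\beta_k(2,\gamma)\sim\varepsilon\log_k(1/\varepsilon),\qquad k=1,\dots,p.$$

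Part 2 shows that the leading constant in (3.2) cannot be lowered for any design of full column rank. Part 3 shows that all $p$ Lambert terms in (4.2) can be needed.

## 6. DISCUSSION

Fu (1998) warned that a sequence of small bridge coefficients does not reveal whether their limit is zero. Our results quantify this difficulty. Under the hypotheses of Theorem 3 or Theorem 4, discarding coefficients smaller than $\sqrt\varepsilon$ recovers the support of $\beta^*$ for all small $\varepsilon$. By Theorem 1, this support is the union of the supports of all lasso solutions. A threshold proportional to $\varepsilon$ fails at every least squares knot. How small $\varepsilon$ must be still depends on the smallest nonzero entry of $\beta^*$.

The results have limits. The constants in Theorem 2 may be large and hard to compute, and the leading one is proved optimal only for least squares with full column rank. Theorem 3 gives a rate but no expansion. By Remark 2, no rate can hold for all smooth monotone estimating functions.

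## APPENDIX: MATHEMATICAL PROOFS

We begin with two lemmas, which are used for Theorems 4 and 5. Logarithms and inequalities of vectors are taken coordinatewise, $\mathbf 1$ is a vector of ones, and $M^+$ is the Moore–Penrose inverse.

A square matrix $M$ is *psd-plus* if $v^TMv\ge0$ for all $v$, with equality only when $Mv=0$. Equality also forces $(M+M^T)v=0$, and hence $M^Tv=0$. Split the indices into sets $J$ and $D$, and apply these facts to vectors supported on $J$. They show that $M_{JJ}$ is psd-plus and that, with $N=\ker M_{JJ}$,

$$M_{DJ}N=\{0\},\qquad \operatorname{range}M_{JD}\subseteq\operatorname{range}M_{JJ}=N^\perp.\tag{A.1}$$

A matrix $M$ is *strictly copositive* if $v^TMv>0$ for all nonzero $v\ge0$. For such a matrix and for $w=w(\delta)>0$, as $\delta\to0+$,

$$Mw+\log w=O(\log(1/\delta))\quad\text{implies}\quad w=O(\log(1/\delta)).\tag{A.2}$$

To see this, multiply by $w^T$ and use $w^TMw\ge c\|w\|^2$ and $w_j\log w_j\ge-1/e$.

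**Lemma 1.** *Let $M$ be psd-plus. Let $x^0\ge0$ have support $J$ with complement $D$, and suppose that no $v\in\ker M$ has $v_D\ge0$ and $v_D\ne0$. Suppose that $x=x(\delta)>0$ tends to $x^0$ as $\delta\to0+$ and satisfies*

$$M(x-x^0+\xi)+\delta(\log x-\theta)=\delta^2\zeta,\tag{A.3}$$

*where $\theta$ is constant, $\xi=O(\delta^{3/2})$, $\zeta_D=O(\delta^{-1/2})$, and $\zeta_J$ converges. Then $M'=M_{DD}-M_{DJ}M_{JJ}^+M_{JD}$ is psd-plus and strictly copositive. Moreover, $w=x_D/\delta$ satisfies*

$$M'w+\log w=\log(1/\delta)\mathbf 1+\theta'+O(\delta^{1/2}),\qquad x_J=x_J^0+\delta\,(Tw+c+o(1))$$

*for a constant matrix $T$ and constant vectors $\theta'$ and $c$. Either of $J$ and $D$ may be empty.*

**Proof.** For $u\in\mathbf R^D$ let $v=(-M_{JJ}^+M_{JD}u,\,u)$. By (A.1), $Mv=(0,M'u)$, so $u^TM'u=v^TMv\ge0$. Equality gives $Mv=0$. This implies $M'u=0$, and by hypothesis it is impossible for nonzero $u\ge0$. The assertions about $M'$ follow.

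Put $h=x_J-x_J^0$, $d=(x-x^0+\xi)/\delta$ and $g=\theta-\log x+\delta\zeta$, so that $Md=g$. With $g^0=\theta_J-\log x^0_J$, we have
$$g_J=g^0+O(\|h\|+\delta),\qquad d_D=w+O(\delta^{1/2}).$$
Let $\Pi$ be the orthogonal projection onto $N$. By (A.1), the equation $Md=g$ gives

$$\Pi g_J=0,\qquad (I-\Pi)d_J=M_{JJ}^+(g_J-M_{JD}d_D),\qquad M'd_D=g_D-M_{DJ}M_{JJ}^+g_J.\tag{A.4}$$

With $\theta'=\theta_D-M_{DJ}M_{JJ}^+g^0$, the third identity becomes

$$M'w+\log w=\log(1/\delta)\mathbf 1+\theta'+O(\|h\|+\delta^{1/2}).\tag{A.5}$$

Hence $w=O(\log(1/\delta))$ by (A.2).

Passing to the limit in the first identity of (A.4) gives $\Pi g^0=0$. Therefore $\Pi(\log x_J-\log x_J^0)=\delta\Pi\zeta_J$. Let
$$A=I-\Pi+\Pi\operatorname{diag}(1/x^0_j)_{j\in J}.$$
This matrix is invertible, because $Av=0$ implies $v\in N$ and then $\sum_J v_j^2/x_j^0=0$. Expanding the logarithm and using the second identity of (A.4), we obtain

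$$Ah=\delta M_{JJ}^+(g^0-M_{JD}w)+\delta\Pi\zeta_J+o(\delta)+O(\|h\|^2).$$

Since $h\to0$, it follows that $h=O(\delta\log(1/\delta))$. The last term is then $o(\delta)$, which proves the formula for $x_J$. The remainder in (A.5) is $O(\delta^{1/2})$. □

The next lemma shows that the equation for $w$ reproduces itself on a logarithmic scale.

**Lemma 2.** *Let $M$ be psd-plus and strictly copositive, of dimension at least one. Suppose that $w=w(\delta)>0$ satisfies*

$$Mw+\log w=\log(1/\delta)\mathbf 1+\theta+O(\delta^{1/2}).\tag{A.6}$$

*Then $w=\sum_{k=1}^Ku_kW_k(1/\delta)+u_0+o(1)$ for some $K\ge1$ and constant vectors $u_k$. There are disjoint nonempty index sets $D_1,\dots,D_K$ such that, on $D_k$, the vectors $u_1,\dots,u_{k-1}$ vanish and $u_k$ is positive. All remaining coordinates of $w$ tend to zero. The vector $u_1$ has support $D_1$ and solves*

$$z\ge0,\qquad Mz\ge\mathbf 1,\qquad z^T(Mz-\mathbf 1)=0.\tag{A.7}$$

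**Proof.** We use induction on the dimension. Put $\tau=1/W(1/\delta)$ and $x=\tau w$, and regard $x$ as a function of $\tau\to0+$. By (A.2), $x$ is bounded. Since $\log(1/\delta)=1/\tau+\log(1/\tau)$, equation (A.6) becomes

$$Mx-\mathbf 1+\tau(\log x-\theta)=O(\tau\delta^{1/2})=o(\tau^2).\tag{A.8}$$

We have $\limsup\tau\log x_j\le0$, and $\tau\log x_j\to0$ along any sequence on which $x_j$ has a positive limit. So every cluster point of $x$ solves (A.7). Any two solutions $z,z'$ of (A.7) satisfy $(z-z')^TM(z-z')\le0$, and hence $Mz=Mz'$. The solution set is therefore convex.

Let $\Phi(x)=\sum x_j(\log x_j-1-\theta_j)$. For any solution $z$,
$$(Mx-\mathbf 1)^T(x-z)=(x-z)^TM(x-z)+(Mz-\mathbf 1)^Tx\ge0.$$
By convexity and (A.8),
$$\Phi(x)-\Phi(z)\le(\log x-\theta)^T(x-z)\le o(1).$$
Since $\Phi$ is strictly convex, $x$ converges to its unique minimizer $u_1$ on the solution set. The inequality $Mu_1\ge\mathbf 1$ shows that the support $D_1$ of $u_1$ is nonempty.

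Let $E=\{j:(Mu_1)_j=1\}$ and $D'=E\setminus D_1$. For $j\notin E$, (A.8) gives $x_j=O(e^{-c/\tau})$ for some $c>0$, so $w_j\to0$. Moving these coordinates into the remainder leaves
$$M_{EE}(x-u_1)_E+\tau(\log x_E-\theta_E)=o(\tau^2).$$

Suppose that $v\in\ker M_{EE}$ had $v_{D'}\ge0$ and $v_{D'}\ne0$. Extended by zeros, $v$ lies in $\ker M$, so $u_1+tv$ solves (A.7) for small $t>0$. The right derivative of $\Phi(u_1+tv)$ at zero is $-\infty$, contradicting minimality.

Thus Lemma 1 applies to $M_{EE}$ with parameter $\tau$, $\xi=0$ and $\zeta\to0$. It gives
$$w_{D_1}=(u_1)_{D_1}W(1/\delta)+Tw_{D'}+c+o(1).$$
If $D'$ is empty, the proof is complete. Otherwise Lemma 1 also shows that $w_{D'}$ satisfies an equation of the form (A.6), with $\tau$ in place of $\delta$ and with the Schur complement of $M_{D_1D_1}$ in $M_{EE}$ in place of $M$. The induction hypothesis and the identity $W_k(1/\tau)=W_{k+1}(1/\delta)$ finish the proof. □

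In the remaining proofs we write
$$b=\hat\beta(\lambda,\gamma),\quad a=\beta^*,\quad L=\log(1/\varepsilon),\quad P_\gamma(\beta)=\sum|\beta_j|^\gamma,\quad \phi(t)=\gamma|t|^\varepsilon\operatorname{sign}(t).$$

**Proof of Theorem 1.**

1. The map $F=S+\lambda\nabla P_\gamma$ is continuous and strictly monotone. It satisfies $F(\beta)^T\beta\ge S(0)^T\beta+\lambda\gamma P_\gamma(\beta)$, and the right side is positive outside a ball. Brouwer's theorem gives a zero, and strict monotonicity makes it unique. The ball can be chosen locally uniformly in $(\lambda,\gamma)$, so uniqueness also gives continuity.

2. By (P1) and convexity, for every $z$,
$$P_\gamma(z)\ge P_\gamma(b)-S(b)^T(z-b)/\lambda.\tag{A.9}$$
Passing to the limit shows that every cluster point of $b$ as $\gamma\to1+$ lies in $Z$. If $Z$ is empty, then $\|b\|\to\infty$.

3. We use Minty's description of $Z$: a point $z$ lies in $Z$ if and only if
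$$S(\beta)^T(\beta-z)+\lambda\|\beta\|_1-\lambda\|z\|_1\ge0\quad\text{for all }\beta.$$
Necessity follows from monotonicity. For sufficiency, replace $\beta$ by $z+t(\beta-z)$, use convexity of the norm, divide by $t$, and let $t\to0+$. The description shows that $Z$ is closed and convex.

   For $z,z'\in Z$ put $s=-S(z)/\lambda$ and $s'=-S(z')/\lambda$. Monotonicity gives $\sum(s_j-s_j')(z_j-z_j')\le0$, while every term is nonnegative. Thus $z_j$ and $z_j'$ never have opposite signs, and $Z$ lies in one closed orthant. There $H$ is strictly convex and tends to infinity with $\|\beta\|$, so it has a unique minimizer $a$ on $Z$. If some $z\in Z$ had $z_j\ne0=a_j$, then $H(a+t(z-a))$ would have right derivative $-\infty$ at zero. This proves the assertion about supports.

   Finally, add (A.9) with $z=a$ to the inequality $P_1(b)\ge P_1(a)-S(a)^T(b-a)/\lambda$. By monotonicity, $(P_\gamma-P_1)(b)\le(P_\gamma-P_1)(a)$. Since $t^{1+\varepsilon}-t\ge\varepsilon t\log t$,
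$$H(b)\le\frac{P_\gamma(a)-P_1(a)}{\varepsilon}\longrightarrow H(a).$$
Hence $b$ stays bounded, and its only cluster point is $a$. □

**Proof of Theorem 2.** Let $d=b-a$, $s=-S(a)/\lambda$ and $\varrho=\max\{\varepsilon L,\gamma B^\varepsilon-1\}$. Note that $\varrho\ge\varepsilon$.

1. *The fitted values.* We claim that $(s_j-\phi(b_j))d_j\le\varrho(|d_j|+\varepsilon)$ for each $j$. By symmetry it suffices to treat $d_j>0$. If $a_j\ge0$, then $b_j\ge d_j$, and
$$s_j-\phi(b_j)\le1-d_j^\varepsilon\le\varepsilon\log(1/d_j)\le\varepsilon L+\varepsilon^2/d_j.$$
If $a_j<0$, then $s_j=-1$ and $b_j\ge-B$, so $s_j-\phi(b_j)\le\gamma B^\varepsilon-1$. This proves the claim. Summing over $j$ gives
$$m\|Xd\|^2\le(S(b)-S(a))^Td\le\lambda\varrho(\|d\|_1+p\varepsilon).\tag{A.10}$$

2. *Decomposition of the error.* We use a conformal decomposition in the sense of Rockafellar (1969). Let $C$ be the cone of vectors $v$ such that each $v_j$ is zero or has the sign of $d_j$. The polyhedron $\{v\in C:Xv=Xd\}$ contains $d$ and contains no line. Its vertices are supported on linearly independent columns, and its extreme rays are generated by circuits. By the theorems of Minkowski and Carathéodory,
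$$d=d'+g^{(1)}+\dots+g^{(q)},\qquad\|d'\|_1\le\chi\|Xd\|,\qquad q\le p-\operatorname{rank}X,\tag{A.11}$$
where $d'\in C$ and the $g^{(i)}$ are circuits in $C$.

3. *The size of a circuit.* Fix $g=g^{(i)}$ and put $c(t)=a+tg$ for $0\le t\le1$. Each $c_j(t)$ lies between $a_j$ and $b_j$. By (3.1), $g$ is orthogonal to both $S(a)$ and $S(b)$. Since $\phi$ is increasing,
$$\sum g_j\phi(c_j(t))\le\sum g_j\phi(b_j)=0.\tag{A.12}$$
Also $\|c(t)\|_1\ge s^Tc(t)=\|a\|_1$. If equality holds, then $c(t)\in Z$, because $S(c(t))=S(a)$.

   The zeros of the functions $c_j$ with $g_j\ne0$ cut $(0,1)$ into at most $p+1$ intervals. Choose a longest one, $(t_0,t_1)$, with midpoint $\bar t$ and half-length $h\ge1/(4p)$. Split the support of $g$ into the set $U$ where $|c_j|$ increases on this interval and the set $V$ where it decreases. Put $g_U=\sum_U|g_j|$ and $g_V=\sum_V|g_j|$.

   The convex function $\|c(t)\|_1$ is smallest at $t=0$, so its slope $g_U-g_V$ on this interval is nonnegative. Inequality (A.12) reads
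$$\sum_U|g_j||c_j(\bar t)|^\varepsilon\le\sum_V|g_j||c_j(\bar t)|^\varepsilon.\tag{A.13}$$
In particular $V$ is nonempty. On $V$ we have $|c_j(\bar t)|\le|a_j|\le B$, and on $U\cup V$ we have $|c_j(\bar t)|\ge h|g_j|$. Thus $\nu=\min_{U\cup V}|c_j(\bar t)|$ satisfies
$$h\|g\|_1/\kappa\le\nu\le B.$$

   (a) Suppose that $g_U>g_V$. Then $g_V/g_U\le(1-\Delta)/(1+\Delta)\le e^{-2\Delta}$. By (A.13), $g_U\nu^\varepsilon\le g_VB^\varepsilon$. Hence
$$\|g\|_1\le4p\kappa Be^{-2\Delta/\varepsilon}.$$

   (b) Suppose that $g_U=g_V$. Each zero crossing strictly raises the slope of $\|c(t)\|_1$, so $t_0=0$ and $\bar t=h$. Moreover $c(t)\in Z$ for $t\le t_1$. By Theorem 1, $a_j\ne0$ on $U\cup V$. The derivative of $H(c(t))$ on $[0,t_1)$ is
$$Q(t)=\sum_U|g_j|\log|c_j(t)|-\sum_V|g_j|\log|c_j(t)|,$$
and $Q(0)\ge0$ by minimality of $a$. Every signed term of $Q$ is increasing. For the index attaining $\nu$, the quantity $|c_j|$ moves by $h|g_j|\le\nu$ over $[0,h]$, and so never exceeds $2\nu$ there. Therefore
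$$Q(h)\ge\frac{hg_j^2}{2\nu}\ge\frac{h\|g\|_1^2}{2\kappa^2\nu}.$$

   For an upper bound, divide (A.13) by $B^\varepsilon$. Use $e^u\ge1+u$ on $U$. On $V$, where the exponents are nonpositive, use $e^u\le1+u+u^2/2$. Since $g_U=g_V=\|g\|_1/2$, this gives
$$Q(h)\le\tfrac14\varepsilon\|g\|_1\log^2(B/\nu).$$
As $\nu\log^2(B/\nu)\le B$, the two bounds imply $\|g\|_1\le2p\kappa^2B\varepsilon$.

4. *Conclusion.* By (A.11) and step 3, $\|d\|_1\le\chi\|Xd\|+R$. Put $t=\|d\|_1+p\varepsilon$ and $\alpha=\lambda\chi^2\varrho/m$. By (A.10),
$$t\le\sqrt{\alpha t}+R+p\varepsilon\le\tfrac12(\alpha+t)+R+p\varepsilon.$$
Rearranging gives (3.2). □

**Proof of Theorem 3.** Following Robinson (1981), we use the fact that the graph of the monotone set-valued map $G=S+\lambda\partial\|\cdot\|_1$ is a finite union of polyhedra. Let $J$ be the support of $a$. By Theorem 1, $b\to a$.

Obtain $\tilde b$ from $b$ by setting to zero the coordinates with $|b_j|\le\varepsilon^2$. On those coordinates put $\sigma_j=\phi(b_j)$, which lies in $[-1,1]$ for small $\varepsilon$. On the others put $\sigma_j=\operatorname{sign}(b_j)$. Then $u=S(\tilde b)+\lambda\sigma$ belongs to $G(\tilde b)$. Since $S$ is Lipschitz, $u_j=\lambda(\sigma_j-\phi(b_j))+O(\varepsilon^2)$. Hence

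$$u=O(\varepsilon L),\qquad u_J=-\lambda\varepsilon\nabla_JH(b)+O(\varepsilon^2).\tag{A.14}$$

The polyhedra are closed and $(\tilde b,u)\to(a,0)$. So for small $\varepsilon$, the point $(\tilde b,u)$ lies in one that also contains $(a,0)$. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. It supplies a point $(z,0)$ in the same polyhedron with $\|z-\tilde b\|=O(\|u\|)$. Thus $z\in Z$ and $\|z-b\|=O(\varepsilon L)$.

The segment from $(z,0)$ to $(\tilde b,u)$ lies in the graph of $G$. Comparing its points with $(a,0)$, monotonicity gives
$$tu^T\big(z+t(\tilde b-z)-a\big)\ge0,\qquad0<t\le1.$$
Hence $u^T(z-a)\ge0$. By Theorem 1, $z-a$ is supported on $J$, and $\nabla_JH(a)^T(z-a)_J\ge0$. As a function of the coordinates in $J$, $H$ is smooth and strongly convex near $a_J$. Together with (A.14), these facts give constants $c,C>0$ such that
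$$c\|z-a\|^2\le(\nabla_JH(z)-\nabla_JH(a))^T(z-a)_J\le C(\|z-b\|+\varepsilon)\|z-a\|.$$
Therefore $\|z-a\|=O(\varepsilon L)$, and the same holds for $\|b-a\|$. □

**Proof of Theorem 4.** Let $\Psi$ be the Jacobian of $\psi$ at $Xa$. The inequality assumed in Theorem 2 holds with a fixed $m>0$ near $Xa$. Since $b\to a$, that theorem gives $b-a=O(\varepsilon L)$.

Let $J$ be the support of $a$, and let $E=J\cup D=\{j:|S_j(a)|=\lambda\}$. For $j\notin E$, (P1) gives
$$|b_j|=\big(|S_j(b)|/(\lambda\gamma)\big)^{1/\varepsilon}=O(e^{-c/\varepsilon})$$
for some $c>0$. After changing the signs of columns, we may assume that $S_E(a)=-\lambda\mathbf 1$. Then $a\ge0$, and $b_E>0$ for small $\varepsilon$.

The matrix $M=X_E^T\Psi X_E/\lambda$ is psd-plus. Its kernel is $\ker X_E$, and its range is that of $X_E^T$. The Taylor remainder of $S_E$ lies in this range, as does the contribution of the coordinates outside $E$. Hence
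$$S_E(b)/\lambda=-\mathbf 1+M(b_E-a_E+\xi),\qquad\xi=O(\varepsilon^2L^2).$$

For $j\in E$ put $q_j=\log\gamma+\varepsilon\log b_j$. By (P1), $e^{q_j}=-S_j(b)/\lambda=1+O(\varepsilon L)$, so $q_j=O(\varepsilon L)$. The equations of (P1) indexed by $E$ can now be written as
$$M(b_E-a_E+\xi)+\varepsilon(\log b_E+\mathbf 1)=\varepsilon^2\zeta,\qquad\varepsilon^2\zeta_j=(\varepsilon-\log\gamma)-(e^{q_j}-1-q_j).$$
Here $\zeta=O(L^2)$, and $\zeta_j\to\frac12-\frac12(1+\log a_j)^2$ for $j\in J$.

If some $v\in\ker X_E$ had $v_D\ge0$ and $v_D\ne0$, then $a+tv$ would lie in $Z$ for small $t>0$. Its support would be larger than that of $a$, contrary to Theorem 1. So Lemma 1 applies with $\delta=\varepsilon$ and $\theta=-\mathbf 1$, and gives
$$b_D=\varepsilon w,\qquad b_J=a_J+\varepsilon(Tw+c+o(1)).$$

If $D$ is empty, this is (4.2) with $K=0$. Otherwise Lemma 2 applies to $w$ and gives (4.2) with $1\le K\le|D|$. Each $v_k$ is nonzero on $D_k$. Parts 2 and 3 follow from Lemma 2 and (4.1). □

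**Proof of Theorem 5.** The set $Z$ is nonempty by Remark 1. By strict convexity of the loss in $X\beta$, all its elements have the same fit, and hence the same $\ell_1$ norm.

1. Comparing objective values shows that $\|a\|_1$ is at most the $\ell_1$ norm of any least squares solution. Thus $B$ is bounded uniformly in $\lambda$, and Theorem 2 gives the upper bound for $\lambda\le\lambda_1=4\|y\|\max_j\|x_j\|$. For $\lambda>\lambda_1$, the inequality $\|y-Xb\|\le\|y\|$ gives $|S_j(b)|\le\lambda/2$. Then $|b_j|\le2^{-1/\varepsilon}$ and $a=0$.

   At $\lambda=2\|X^Ty\|_\infty$ we have $Z=\{0\}$, and $D$ is nonempty. Theorem 4 gives the lower bound.

   Now suppose that $D$ is empty at some $\lambda$. Let $J$ be the support of $a$ and put $s=-S(a)/\lambda$. Since $s_J$ lies in the range of $X_J^T$, the vector equal to
$$a_J-\tfrac12(\lambda'-\lambda)(X_J^TX_J)^+s_J$$
on $J$, and zero elsewhere, solves (P2) for $\lambda'$ near $\lambda$. So $\lambda$ is not a knot. At every knot, therefore, $D$ is nonempty and Theorem 4 gives the stated order.

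2. The limit exists by Theorem 4 and is at most $\lambda\chi^2/2$ by Theorem 2. Change the signs of columns so that the maximum defining $\chi$ is attained at a nonnegative vector, and choose $y$ with $2X^Ty=\lambda\mathbf 1$. Then $a=0$ and $D=\{1,\dots,p\}$.

   By the proof of Theorem 4, $v_1$ solves (A.7) with $M=2X^TX/\lambda$. It therefore minimizes $\frac12z^TMz-\mathbf 1^Tz$ over $z\ge0$, and the minimum is $-\|v_1\|_1/2$. Minimizing first along rays shows that the minimum is also
$$-\max_{z\ge0,\ z\ne0}\frac{(\mathbf 1^Tz)^2}{2z^TMz}=-\frac{\lambda\chi^2}{4}.$$
Hence $\|v_1\|_1=\lambda\chi^2/2$.

3. Here $a=0$, $D=\{1,\dots,p\}$ and $M_{ij}=\min(i,j)$. This matrix is positive definite and $Me_1=\mathbf 1$. So $e_1$ is the unique solution of (A.7), and every inequality in $Me_1\ge\mathbf 1$ is an equality. In the recursion of Lemma 2 we therefore have $D_1=\{1\}$ and $D'=\{2,\dots,p\}$. The Schur complement has entries $\min(i,j)-1$ for $i,j\ge2$, which is the same matrix in dimension $p-1$. By induction, $D_k=\{k\}$ with leading coefficient one for every $k$. □
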